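# Strong Convergence of the Projection Method on Sets That Are Strongly Convex along Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constraint sets make inverse strong monotonicity unnecessary for the projection method. Call a closed convex set strongly convex along discs if, for some $\gamma>0$, the center of every two-dimensional disc of radius $r$ in it lies at depth at least $\gamma r^2$. Round cylinders are examples. On such a subset of a smooth 2-uniformly convex Banach space, the method with small nonsummable step sizes converges strongly for every Lipschitz monotone operator that is nonzero at some solution. For bounded subsets of a Hilbert space, the condition is also necessary for one constant step size to serve all 1-Lipschitz monotone operators whose values have norm at least 1. We prove corresponding results for the forward-backward algorithm.

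## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C$ be a nonempty closed convex subset of $E$. For a monotone operator $A:C\to E^*$, we write $\mathrm{VI}(C,A)$ for the set of points $z\in C$ satisfying
$$\langle x-z,Az\rangle\ge0\quad\forall x\in C.\tag{1}$$
When $E$ is smooth and 2-uniformly convex, the simplest way to look for such a point is the projection method
$$x_1\in C,\qquad x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\tag{2}$$
where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. In a Hilbert space, it reads $x_{n+1}=P_C(x_n-\lambda_nAx_n)$.

The method fails for the rotation of the Euclidean unit disc through a right angle. It is therefore usually studied for $\alpha$-inverse strongly monotone operators, that is, under the assumption $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$; see [1, 2]. Kimura and Nakajo [3] combined (2) with the hybrid method. For one operator, their Theorem 11 is as follows, with $\phi$ and $c_1$ as in Section 2.

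**Theorem 1** (Kimura and Nakajo [3]). *Let $E$ be 2-uniformly convex and uniformly smooth, let $A$ be $\alpha$-inverse strongly monotone with $\mathrm{VI}(C,A)\neq\emptyset$, and let $0<\inf\lambda_n\le\sup\lambda_n<2c_1\alpha$. Then the sequence given by $x_1=x\in C$ and*
$$\begin{aligned}y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ C_n&=\{z\in C:\phi(z,y_n)\le\phi(z,x_n)+2\lambda_n\langle x_n-z,Ax_n\rangle\},\\ Q_n&=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\ x_{n+1}&=\Pi_{C_n\cap Q_n}x\end{aligned}\tag{3}$$
*converges strongly to $\Pi_{\mathrm{VI}(C,A)}x$.*

The main theorem of [3] asks less of $A$. Besides a closedness condition, it requires only
$$\langle x-z,Ax-Az\rangle\ge0,\qquad\langle x-z,Ax\rangle\ge\alpha\|Ax-Az\|^2\tag{4}$$
for $x\in C$ and $z\in\mathrm{VI}(C,A)$. The quantity $\langle x-z,Ax\rangle$ exceeds the usual $\langle x-z,Ax-Az\rangle$ by $\langle x-z,Az\rangle$, and this extra term comes from the shape of $C$.

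Suppose, for instance, that $C$ is strongly convex: with every segment of length $2r$, it contains the ball of radius $\gamma r^2$ about the midpoint. Then $\langle x-z,Az\rangle\ge(\gamma/2)\|Az\|\|x-z\|^2$, so every Lipschitz monotone operator with $Az\ne0$ satisfies (4). This raises the following question.

*For which sets $C$ does the method (2) itself converge for all Lipschitz monotone operators that stay away from zero?*

The answer is obtained by replacing segments with two-dimensional discs in the definition of strong convexity. One flat direction is thus allowed, and it may vary from point to point.

- In every smooth 2-uniformly convex space, this condition gives strong convergence for small nonsummable step sizes, provided that $Az\neq0$ at some solution (Theorem 7).
- For bounded subsets of a Hilbert space, it is necessary and sufficient for one step size to serve all 1-Lipschitz monotone operators with $\|Ax\|\ge1$ on $C$ (Theorem 8).
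- For a convex body in $\mathbb R^d$ with $C^2$ boundary, it means that at most one principal curvature vanishes at each boundary point (Theorem 9).

We also treat norm cones and the forward-backward algorithm. Necessity is proved only in Hilbert spaces.

The use of strongly convex sets in minimization goes back to Levitin and Polyak [4]. Chen and Rockafellar [5] let strong monotonicity of the backward operator compensate for the forward one, and Renaud and Cohen [6] used a joint condition on the two operators. The most general global condition of this kind known to us is that of Bùi and Combettes [7]. Like (4), it can fail on a cylinder (Remark 12). Wang and Chizat [8] studied partial curvature in the local convergence of gradient methods for smooth games.

The idea that control in two dimensions suffices for convergence is familiar from the theorem of Smith [9] on smooth differential equations whose flows contract areas; see also [10]. Our condition on $C$ is a quantitative relative of Sullivan's $k$-uniform rotundity [11] with $k=2$.

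## 2. Preliminaries

We write $\mathbb B(p,\rho)$ for the closed ball with center $p$ and radius $\rho$. If $E$ is smooth, its duality mapping $J$ is single-valued, monotone, and norm-to-weak* continuous [12]. We put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, so that
$$\phi(z,x)+\phi(x,y)=\phi(z,y)+2\langle x-z,Jx-Jy\rangle.\tag{5}$$

**Theorem 2** (Xu [13]). *If $E$ is smooth and 2-uniformly convex, there is $c_1\in\,]0,1]$ such that*
$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+c_1\|y\|^2\quad\forall x,y\in E.\tag{6}$$
*Equivalently, $\phi(x,y)\ge c_1\|x-y\|^2$ for all $x,y\in E$.*

Let $E$ be such a space, $f:E\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function, and $\lambda>0$. For $x^*\in E^*$, the point $(J+\lambda\partial f)^{-1}x^*$ is the unique minimizer of $\frac12\|\cdot\|^2-\langle\cdot,x^*\rangle+\lambda f$. When $f$ is the indicator function $i_C$, this point is $\Pi_CJ^{-1}x^*$.

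A *disc* with center $p$ and radius $r>0$ is a set $\{p+u:u\in Y,\ \|u\|\le r\}$, where $Y$ is a two-dimensional subspace of $E$. We say that $C$ is *strongly convex along discs* with constant $\gamma>0$ if
$$\mathbb B(p,\gamma r^2)\subset C\quad\text{whenever $C$ contains a disc with center $p$ and radius $r$.}\tag{D}$$

The next two lemmas hold in any Banach space. The first says that a convex set without large discs is close to a segment.

**Lemma 3.** *Let $G\subset E$ be a nonempty compact convex set containing no disc of radius greater than $\delta>0$. Then there are $a,b\in G$ and a nonexpansive mapping $R:E\to[a,b]$ such that $\|x-Rx\|\le6\delta$ for all $x\in G$.*

*Proof.* We may assume that $\ell=\operatorname{diam}G>0$. Choose $a,b\in G$ and a unit functional $e^*$ with $\langle b-a,e^*\rangle=\|b-a\|=\ell$. The function $\theta(x)=\langle x-a,e^*\rangle/\ell$ maps $G$ into $[0,1]$, since $\|x-a\|\le\ell$ and $\|b-x\|\le\ell$ there. Define
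$$Rx=a+\min\{1,\max\{0,\theta(x)\}\}(b-a).$$
This mapping is nonexpansive.

Fix $x\in G$ with $e=x-Rx\ne0$, and put $\theta=\theta(x)$. Then $\|e\|\le\ell$ and $\langle e,e^*\rangle=0$. If $u=s(b-a)+te$ has norm at most $\|e\|/6$, then $|s|\ell\le\|u\|$ and $|t|\|e\|\le2\|u\|$. Hence $|s|\le1/6$ and $|t|\le1/3$. With $p=\frac{3-2\theta}6a+\frac{1+2\theta}6b+\frac13x$, we have
$$p+u=\Big(\tfrac16-s+(1-\theta)(\tfrac13-t)\Big)a+\Big(\tfrac16+s+\theta(\tfrac13-t)\Big)b+\big(\tfrac13+t\big)x,$$
which is a convex combination. Thus $G$ contains a disc of radius $\|e\|/6$, and so $\|e\|\le6\delta$. □

On a segment, every continuous operator has a potential. We now join such potentials across all the sublevel sets of a convex function.

**Lemma 4.** *Let $h:E\to[0,\infty]$ be lower semicontinuous and convex with $h(z)=0$. Suppose that, for some $\kappa>0$,*
$$\sup_{x\in D}h(x)\ge\kappa r^2\quad\text{for every $r>0$ and every disc $D$ of radius $r$.}\tag{7}$$
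*Let $K$ be the convex hull of a finite subset of $\operatorname{dom}h$ containing $z$, and let $B:K\to E^*$ be $L$-Lipschitz. Then there is $V:K\to\mathbb R$ such that, for all $x,y\in K$,*
$$|V(y)-V(x)-\langle y-x,Bx\rangle|\le130L\|y-x\|\max\Big\{\sqrt{h(x)/\kappa},\ \|y-x\|\Big\}.\tag{8}$$

*Proof.* By convexity, $h$ is bounded on $K$. Choose $\delta_0>0$ such that $\operatorname{diam}K\le\delta_0$ and $h\le\kappa\delta_0^2$ on $K$. For $k\ge0$, put $\delta_k=2^{-k}\delta_0$ and
$$G_k=\{x\in K:h(x)\le\kappa\delta_k^2\},\qquad K_k=\{x\in K:\operatorname{dist}(x,G_k)\le\delta_k\}.$$
These sets are compact and convex, contain $z$, and decrease with $k$. Moreover, $K_0=K$. By (7), Lemma 3 applies to $G_k$ with $\delta=\delta_k$. It gives a nonexpansive mapping $R_k:E\to[a_k,b_k]\subset K$, and $\|x-R_kx\|\le8\delta_k$ on $K_k$. For $x\in K$, define
$$V_k(x)=\int_0^1\big\langle R_kx-a_k,B(a_k+s(R_kx-a_k))\big\rangle\,ds+\langle x-R_kx,BR_kx\rangle.$$

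Let $x,y\in K_k$, $\bar x=R_kx$, and $\bar y=R_ky$. Since $a_k,\bar x,\bar y$ lie on one segment,
$$\begin{aligned}V_k(y)-V_k(x)-\langle y-x,Bx\rangle={}&\int_0^1\big\langle\bar y-\bar x,B(\bar x+s(\bar y-\bar x))-B\bar x\big\rangle\,ds\\&+\langle y-\bar y,B\bar y-B\bar x\rangle+\langle y-x,B\bar x-Bx\rangle.\end{aligned}$$
Therefore
$$|V_k(y)-V_k(x)-\langle y-x,Bx\rangle|\le L\|y-x\|\big(\tfrac12\|y-x\|+16\delta_k\big).\tag{9}$$

It follows that the increment of $V_{k+1}-V_k$ between $x,y\in K_{k+1}$ has absolute value at most $L\|y-x\|(\|y-x\|+24\delta_k)$. Subdividing $[x,y]$ into arbitrarily short pieces, we see that $V_{k+1}-V_k$ is $24L\delta_k$-Lipschitz on $K_{k+1}$. By McShane's theorem [14], its restriction to $K_{k+1}$ extends to a function $W_k$ on $K$ with the same Lipschitz constant. Put
$$V=V_0+\sum_{k=0}^\infty\big(W_k-W_k(z)\big).$$
The series converges because $\sum\delta_k<\infty$. On $K_m$, the terms with $k<m$ telescope, so $V-V_m$ is $48L\delta_m$-Lipschitz there.

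Finally, let $x\neq y$ be points of $K$, and let $\rho\in\,]0,\delta_0]$ be the maximum in (8). Choose $m$ with $\rho\le\delta_m<2\rho$. Then $x\in G_m$ and $y\in K_m$. By (9), the left side of (8) is at most $L\|y-x\|(\rho/2+64\delta_m)\le130L\|y-x\|\rho$. □

## 3. Main Results

Let $E$ be smooth and 2-uniformly convex, and let $f:E\to\,]-\infty,\infty]$ be proper, lower semicontinuous, and convex. We consider an operator $A:\operatorname{dom}f\to E^*$, a point $z$, and constants $L,\kappa>0$ such that

(i) $0\in Az+\partial f(z)$;

(ii) $A$ is $L$-Lipschitz, and $\langle x-z,Ax-Az\rangle\ge0$ for all $x\in\operatorname{dom}f$;

(iii) the function $h(x)=f(x)-f(z)+\langle x-z,Az\rangle$ satisfies (7).

By (i), $h\ge0=h(z)$. The inequality in (ii) is the first one of (4); the second one is not assumed. We put
$$\Lambda(L,\kappa)=10^{-6}c_1\min\Big\{\frac1L,\frac\kappa{L^2}\Big\},$$
with no attempt to optimize the numerical factor.

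**Theorem 5.** *Assume (i)–(iii). Let $0<\lambda_n\le\lambda\le\Lambda(L,\kappa)$ and $\sum\lambda_n=\infty$. Let $x_1\in\operatorname{dom}f$ and*
$$x_{n+1}=(J+\lambda_n\partial f)^{-1}(Jx_n-\lambda_nAx_n).\tag{10}$$
*Then $\{x_n\}$ converges strongly to a zero of $A+\partial f$. Moreover,*
$$\phi(z,x_n)\le2\phi(z,x_1)+4\lambda h(x_1)\quad\text{for all }n.\tag{11}$$

*Proof.* Put $B=A-Az$, $d_n=\|x_{n+1}-x_n\|$, and
$$\sigma_n=h(x_n)-h(x_{n+1})-\langle x_{n+1}-x_n,Bx_n\rangle.$$
By (10), $Jx_n-Jx_{n+1}-\lambda_nBx_n\in\lambda_n\partial h(x_{n+1})$. Together with (5), this gives, for every $w\in\operatorname{dom}f$,
$$\phi(w,x_{n+1})+\phi(x_{n+1},x_n)\le\phi(w,x_n)+2\lambda_n\big(h(w)-h(x_{n+1})+\langle w-x_{n+1},Bx_n\rangle\big).\tag{12}$$
Taking $w=x_n$, we get
$$c_1d_n^2\le\lambda_n\sigma_n.\tag{13}$$
In particular, $\sigma_n\ge0$. Taking $w=z$ and using (ii), we get
$$\phi(z,x_{n+1})+2\lambda_nh(x_n)\le\phi(z,x_n)+2\lambda\sigma_n.\tag{14}$$

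*We first show that $\sum\sigma_n$ and $\sum\lambda_nh(x_n)$ are finite.* Fix $N$, and put
$$\phi_1=\phi(z,x_1),\quad S=\sum_{n=1}^N\sigma_n,\quad T=\sum_{n=1}^N\lambda_nh(x_n),\quad U=S+\frac{\phi_1}{2\lambda}.$$
Summing (14) gives
$$\phi(z,x_{N+1})+2T\le\phi_1+2\lambda S=2\lambda U.\tag{15}$$
Apply Lemma 4 to the convex hull of $\{z,x_1,\dots,x_{N+1}\}$, and normalize $V$ by $V(z)=0$. Since $Bz=0$ and $h(z)=0$, (8) gives $|V(y)|\le130L\|y-z\|^2$. Using (8) for each pair $x_n,x_{n+1}$ and summing, we obtain
$$S\le h(x_1)+130L\Big(\|x_1-z\|^2+\|x_{N+1}-z\|^2+\sum_{n=1}^Nd_n^2+\sum_{n=1}^Nd_n\sqrt{h(x_n)/\kappa}\Big).$$
By (13) and (15), the first three terms in parentheses add up to at most $(2\phi_1+3\lambda S)/c_1\le4\lambda U/c_1$. By (13), the Cauchy–Schwarz inequality, and $T\le\lambda U$,
$$\sum_{n=1}^Nd_n\sqrt{h(x_n)/\kappa}\le\sqrt{\frac{ST}{c_1\kappa}}\le U\sqrt{\frac\lambda{c_1\kappa}}.$$
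As $\lambda\le\Lambda(L,\kappa)$, we conclude that
$$S\le h(x_1)+130\,(4\cdot10^{-6}+10^{-3})\,U\le h(x_1)+\tfrac12U.$$
Thus $U\le2h(x_1)+\phi_1/\lambda$, independently of $N$. Now (11) follows from (15), and the four series
$$\sum\sigma_n,\qquad\sum\lambda_nh(x_n),\qquad\sum d_n^2,\qquad\sum d_n\sqrt{h(x_n)}\tag{16}$$
converge. In particular, $\{x_n\}$ is bounded and $d_n\to0$. By (14), $\lim\phi(z,x_n)$ exists.

*Next, we show that $\{x_n\}$ is relatively compact.* The function
$$\eta(x)=\inf_{w\in\operatorname{dom}h}\big(\sqrt{h(w)}+\|x-w\|\big)$$
is 1-Lipschitz and satisfies $\eta^2\le h$. Hence
$$\eta(x_{n+1})^2\le\eta(x_n)^2+2d_n\sqrt{h(x_n)}+d_n^2,$$
and $\lim\eta(x_n)$ exists by (16). The limit is $0$, because $\sum\lambda_n\eta(x_n)^2<\infty$ and $\sum\lambda_n=\infty$. So there is a bounded sequence $\{w_n\}$ with $\|x_n-w_n\|\to0$ and $h(w_n)\to0$.

Let $\delta>0$, and consider finitely many points $w_n$ with $h(w_n)\le\kappa\delta^2$ and mutual distances at least $13\delta$. By (7), Lemma 3 applies to their convex hull. Their images under $R$ are $\delta$-separated points of a segment of length at most $\operatorname{diam}\{w_n\}$, so there are at most $1+\delta^{-1}\operatorname{diam}\{w_n\}$ of them. Since all but finitely many $w_n$ satisfy $h(w_n)\le\kappa\delta^2$, the sequence $\{w_n\}$ is totally bounded. Thus $\{x_n\}$ is relatively compact. By lower semicontinuity, its cluster points lie in $Z=\{x:h(x)=0\}$.

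*Finally, we prove convergence to a zero.* The convex set $Z$ contains no disc, so it lies on a line through $z$. If $x\in[z,y]$ and $x\ne y$, then (5) and the monotonicity of $J$ give
$$\phi(z,y)-\phi(z,x)=\phi(x,y)+2\langle x-z,Jy-Jx\rangle>0.$$
So the continuous function $\phi(z,\cdot)$ takes each value at most twice on $Z$. Since $\phi(z,x_n)$ converges, $\{x_n\}$ has at most two cluster points. As it is relatively compact and $d_n\to0$, it converges strongly to some $u\in Z$.

Suppose that $h(w)+\langle w-u,Bu\rangle<0$ for some $w$. By (12), there is $\varepsilon>0$ such that $\phi(w,x_{n+1})\le\phi(w,x_n)-\varepsilon\lambda_n$ for all large $n$. This contradicts $\sum\lambda_n=\infty$. Hence $-Bu\in\partial h(u)$; that is, $0\in Au+\partial f(u)$. □

In the other direction, a single disc on which a linear perturbation of $f$ is nearly minimal is enough to trap the iteration in a Hilbert space.

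**Theorem 6.** *Let $H$ be a real Hilbert space and $f:H\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function. Let $\lambda>0$ and $0<\mu\le1/10$. Suppose that $v\in H$ is such that $f+\langle\cdot,v\rangle$ is bounded below, and that*
$$h=f+\langle\cdot,v\rangle-\inf_H\big(f+\langle\cdot,v\rangle\big)$$
*is at most $\mu^2r^2/(64\lambda)$ on a disc with center $p$ and radius $r$. Then there is a monotone $(2\mu/\lambda)$-Lipschitz operator $A:H\to H$ with $Ap=v$ such that*

(a) *$A+\partial f$ has a zero;*

(b) *for some $x_1\in\operatorname{dom}f$, no weak cluster point of the sequence (10) with $\lambda_n\equiv\lambda$ is a zero of $A+\partial f$.*

*Proof.* After a translation, $p=0$. Let $Y$ be the plane of the disc, and write $x=x'+x''$ with $x'\in Y$ and $x''\perp Y$. Let $Qx\in Y$ be the rotation of $x'$ through a right angle. Put $a=r/3$, let $P$ be the metric projection onto $Y\cap\mathbb B(0,a)$, and let
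$$d(x)=\|x-Px\|=\big((\|x'\|-a)_+^2+\|x''\|^2\big)^{1/2}.$$
Define
$$B=Q+I-P,\qquad A=v+\frac\mu\lambda B.$$
The operator $B$ is monotone and 2-Lipschitz, and $B0=0$.

The operator $A+\partial f=(\mu/\lambda)B+\partial h$ is maximal monotone, since $B$ is continuous and everywhere defined. It is coercive, since $\langle x,Bx\rangle\ge\|x\|^2-a\|x\|$ and $\langle x,\xi\rangle\ge-h(0)$ for $\xi\in\partial h(x)$. A coercive maximal monotone operator on $H$ is surjective [15]. This proves (a).

One step of (10) takes $x$ to $y=(I+\lambda\partial h)^{-1}w$, where $w=x-\mu Bx$. Put $\tau=\mu^2a^2/7$. Since $h\ge0$ and $\lambda h\le\tau$ on the disc,
$$\langle q-y,w-y\rangle\le\tau\quad\forall q\in Y\cap\mathbb B(0,3a).\tag{17}$$
We claim that this step preserves the set
$$\Omega=\Big\{x:d(x)\le\frac a4,\ \psi(x)\ge\frac a2\Big\},\qquad\text{where }\psi(x)=\|x'\|-\frac{\|x''\|^2}{2a}.$$

Let $x\in\Omega$. Put $s=\|x'\|\in[a/2,5a/4]$ and $\tilde s=s-\mu(s-a)_+$, so that $\tilde s\ge\min\{s,a\}\ge s/2$. Then
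$$w''=(1-\mu)x'',\qquad\|w'\|^2=\tilde s^2+\mu^2s^2.\tag{18}$$
In particular, $\|w'\|\le\tilde s+\mu^2s$. Since $(\tilde s-a)_+=(1-\mu)(s-a)_+$, it follows that
$$d(w)\le(1-\mu)d(x)+\mu^2s\le(1-\mu+5\mu^2)\frac a4\le\Big(1-\frac\mu2\Big)\frac a4.$$
Using (17) with $q=Pw$, we get
$$d(y)^2\le\|y-Pw\|^2\le d(w)^2+2\tau\le\Big(1-\frac\mu2\Big)\frac{a^2}{16}+\frac{2\mu^2a^2}7\le\frac{a^2}{16}.$$
Thus $d(y)\le a/4$, and so $\|y'\|\le5a/4$.

Taking the supremum over $q$ in (17), we have
$$\begin{aligned}3a\|w'-y'\|&\le\tau+\langle y',w'-y'\rangle+\langle y'',w''-y''\rangle\\&\le\tau+2a\|w'-y'\|+\tfrac12\big(\|w''\|^2-\|y''\|^2\big).\end{aligned}$$
Since $\|y'\|\ge\|w'\|-\|w'-y'\|$, this yields
$$\psi(y)\ge\psi(w)-\frac\tau a=\psi(w)-\frac{\mu^2a}7.$$
If $s\le a$, then (18) gives $\|w'\|=s\sqrt{1+\mu^2}\ge s+\mu^2a/6$, so $\psi(w)\ge\psi(x)+\mu^2a/6$. If $s>a$, then $\|w'\|\ge a$ and $\|w''\|\le a/4$, so $\psi(w)\ge31a/32$. In both cases $\psi(y)\ge a/2$, and the claim is proved.

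Choose $x_1\in Y$ with $\|x_1\|=a$. Then $x_1\in\Omega\cap\operatorname{dom}f$, and hence $\|x_n'\|\ge a/2$ for all $n$. Since $Y$ is finite-dimensional, every weak cluster point $u$ satisfies $\|u'\|\ge a/2$.

On the other hand, let $z$ be a zero of $A+\partial f$. Then (17), with $x=y=z$, reads $\mu\langle z-q,Bz\rangle\le\tau$. For $q\in Y\cap\mathbb B(0,a)$, we have $\langle z-q,z-Pz\rangle\ge0$ and $\langle z-q,Qz\rangle=-\langle q,Qz\rangle$. Maximizing over these $q$ gives $\mu a\|z'\|\le\tau$, so $\|z'\|\le\mu a/7<a/2$. This proves (b). □

## 4. The Variational Inequality Problem

We now answer the question of Section 1, beginning with sufficiency.

**Theorem 7.** *Let $C$ be a nonempty closed convex subset of a smooth 2-uniformly convex Banach space $E$, satisfying (D) with constant $\gamma$. Let $A:C\to E^*$ be monotone and $L$-Lipschitz, and suppose that $Az\neq0$ for some $z\in\mathrm{VI}(C,A)$. If $0<\lambda_n\le\Lambda(L,\gamma\|Az\|)$ and $\sum\lambda_n=\infty$, then every sequence generated by (2) converges strongly to a point of $\mathrm{VI}(C,A)$.*

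*Proof.* We apply Theorem 5 with $f=i_C$; only (iii) needs to be checked. On a disc not contained in $C$, the supremum of $h$ is infinite. If a disc with center $p$ and radius $r$ lies in $C$, then $\langle\cdot-z,Az\rangle\ge0$ on $\mathbb B(p,\gamma r^2)$. Hence $h(p)\ge\gamma\|Az\|r^2$. □

**Theorem 8.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$. Let $\mathcal M$ be the set of monotone 1-Lipschitz operators $A:C\to H$ with $\|Ax\|\ge1$ for all $x\in C$. Then the following statements are equivalent.*

(a) *$C$ is strongly convex along discs.*

(b) *There is $\lambda>0$ such that, for all $A\in\mathcal M$, all $x_1\in C$, and all $\{\lambda_n\}\subset\,]0,\lambda]$ with $\sum\lambda_n=\infty$, the sequence (2) converges strongly to a point of $\mathrm{VI}(C,A)$.*

(c) *There is $\lambda>0$ such that, for all $A\in\mathcal M$ and $x_1\in C$, the sequence (2) with $\lambda_n\equiv\lambda$ has a weak cluster point in $\mathrm{VI}(C,A)$.*

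*Proof.* For a continuous monotone operator on a nonempty bounded closed convex subset of $H$, problem (1) has a solution [16]. So (a) implies (b) by Theorem 7, with $\lambda=\Lambda(1,\gamma)$. Clearly (b) implies (c).

Assume (c), and put
$$\mu=\min\{\lambda/2,1/10\},\qquad m=1+\operatorname{diam}C,\qquad\gamma=\frac{\mu^2}{128\lambda m}.$$
Suppose that (D) fails for this $\gamma$. Then $C$ contains a disc with center $p$ and radius $r$, and there is $q\notin C$ with $\|q-p\|\le\gamma r^2$. By separation, there is $v$ with $\|v\|=m$ and $\langle q,v\rangle\le\inf_C\langle\cdot,v\rangle$.

For $f=i_C$, the function $h$ of Theorem 6 satisfies $h(p)\le m\gamma r^2$. It is affine and nonnegative on the disc, so it is at most $2m\gamma r^2=\mu^2r^2/(64\lambda)$ there. The operator $A$ given by Theorem 6 is monotone and 1-Lipschitz, and $\|Ax\|\ge m-\|x-p\|\ge1$ on $C$. Its restriction to $C$ contradicts (c). □

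For smooth bodies, the condition can be read from the boundary.

**Theorem 9.** *Let $C$ be a compact convex subset of the Euclidean space $\mathbb R^d$ with nonempty interior and $C^2$ boundary. Then the statements of Theorem 8 hold if and only if at most one principal curvature, counted with multiplicity, vanishes at each boundary point.*

*Proof.* Assume that $0$ is an interior point, and let $g$ be the Minkowski functional of $C$. It is convex, Lipschitz, and of class $C^2$ away from $0$. Two principal curvatures vanish at $p\in\partial C$ if and only if there is a two-dimensional subspace $Y$ such that
$$\langle u,\nabla g(p)\rangle=\langle u,\nabla^2g(p)u\rangle=0\quad\forall u\in Y.\tag{19}$$

Suppose that (19) holds. Then $g(p+u)\le1+\omega(r)$ for $u\in Y$ with $\|u\|\le r$, where $0\le\omega(r)=o(r^2)$ as $r\to0$. Dividing this disc by $1+\omega(r)$, we get a disc in $C$ whose radius is asymptotic to $r$ and whose center is within $o(r^2)$ of $p$. So (D) fails for every $\gamma$.

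Conversely, suppose that (D) fails for $\gamma=1/k$ for every $k$. Then $C$ contains discs with centers $p_k$, radii $r_k$, and planes $Y_k$ such that $1-g(p_k)=O(r_k^2/k)$. With $\rho_k=k^{-1/4}r_k$, we have $\rho_k\to0$ and $1-g(p_k)=o(\rho_k^2)$. Passing to a subsequence, assume that $p_k\to p\in\partial C$ and $Y_k\to Y$.

Let $u\in Y$ be a unit vector, and choose unit vectors $u_k\in Y_k$ tending to $u$. Since $g(p_k\pm\rho_ku_k)\le1$, convexity gives $\rho_k|\langle u_k,\nabla g(p_k)\rangle|\le1-g(p_k)$ and
$$0\le g(p_k+\rho_ku_k)+g(p_k-\rho_ku_k)-2g(p_k)\le2(1-g(p_k)).$$
Dividing by $\rho_k$ and $\rho_k^2$, respectively, and letting $k\to\infty$, we obtain (19). □

**Example 10.** (a) In a two-dimensional space, discs are balls, so every bounded closed convex set satisfies (D). For $d\ge3$, no $d$-dimensional polytope does. By Theorem 9, neither does the strictly convex unit ball of $\ell_q^d$ for $d\ge3$ and $2<q<\infty$.

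(b) Let $X$ be smooth and 2-uniformly convex with constant $c_1$. Then so is $E=\mathbb R\times X$, with the norm $(s^2+\|x\|^2)^{1/2}$. Every disc in $E$ with center $(s,x)$ and radius $r$ contains two points $(s,x\pm u)$ with $\|u\|=r$. By (6),
$$\max_\pm\|x\pm u\|^2\ge\|x\|^2+c_1r^2.\tag{20}$$
Hence the cylinder $\{(s,x):\|x\|\le1\}$ satisfies (D) with $\gamma=c_1/2$. For fixed $\gamma$, the condition (D) passes to arbitrary intersections. So in a Hilbert space it holds for every nonempty intersection of round cylinders of radius 1, whatever their axes.

(c) Let $C$ be the set of $3\times3$ correlation matrices, that is, positive semidefinite matrices with unit diagonal. We regard it as a body in its three-dimensional affine hull, with the Frobenius norm. Its boundary has vertices and contains segments, yet (D) holds with $\gamma=1/36$.

Indeed, let $M$ be the center of a disc of radius $r$ in $C$. Let $t$ be its least eigenvalue and $e$ a corresponding unit eigenvector, with $e_1^2\ge1/3$, say. The disc contains matrices $M\pm U$ with $\|U\|=r$ and $U_{23}=0$. Both have operator norm at most 3 and satisfy $0\le\langle e,(M\pm U)e\rangle\le2t$, so $\|(M\pm U)e\|^2\le6t$. Therefore
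$$6t\ge\|Ue\|^2\ge e_1^2(U_{12}^2+U_{13}^2)\ge r^2/6,$$
and $\mathbb B(M,t)\subset C$.

The bound (11) allows the geometric condition to be localized. This covers complementarity problems over a second-order cone.

**Theorem 11.** *Let $E=\mathbb R\times X$ be as in Example 10(b), and let $C=\{(s,x):\|x\|\le s\}$. Let $A:C\to E^*$ be monotone and $L$-Lipschitz, with $Az\ne0$ for some $z\in\mathrm{VI}(C,A)$. Then, for every $x_1\in C$, there is $\lambda>0$ such that (2) converges strongly to a point of $\mathrm{VI}(C,A)$ whenever $0<\lambda_n\le\lambda$ and $\sum\lambda_n=\infty$.*

*Proof.* Choose $\rho>0$ with $c_1\rho^2>2\phi(z,x_1)+4\langle x_1-z,Az\rangle$, and put $C'=C\cap\mathbb B(z,\rho)$. Then $x_1\in C'$. If $C'$ contains a disc with center $(s,x)$ and radius $r$, then $0<s\le\|z\|+\rho$, and (20) gives $s-\|x\|\ge c_1r^2/(2s)$. So $C$ contains the ball of radius $c_1r^2/(4s)$ about $(s,x)$. As in the proof of Theorem 7, the conditions (i)–(iii) hold for $f=i_{C'}$ with
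$$\kappa=\frac{c_1\|Az\|}{4(\|z\|+\rho)}.$$
Take $\lambda=\min\{1,\Lambda(L,\kappa)\}$. By Theorem 5, the iterates for $C'$ converge strongly to a point of $\mathrm{VI}(C',A)$. By (11), the iterates and their limit lie in the interior of $\mathbb B(z,\rho)$. Since a local minimizer of a convex function on $C$ is global, they are also the iterates for $C$, and the limit belongs to $\mathrm{VI}(C,A)$. □

**Remark 12.** Theorem 7 applies where the conditions of [3, 7] fail. In $\mathbb R^3$, let
$$C=\{(s_1,s_2,s_3):s_2^2+(s_3-1)^2\le1\},\qquad A(s_1,s_2,s_3)=(-s_2,s_1,1).$$
The only solution is $z=0$, and (2) converges to it for all small constant step sizes. At $x=(1,0,0)$, however, $\langle x-z,Ax\rangle=0$ and $Ax\neq Az$, so (4) fails. For every $\lambda>0$, the point $P_C(x-\lambda Ax)$ is farther from $z$ than $x$ is. Thus the set $C_1$ in (3) does not even contain the solution.

Condition (1.1) of [7], with the Euclidean kernel, would require $\langle x-y,Ax-Az\rangle\le k\|x-y\|^2$ for some constant $k$ and all $y\in C$. This fails for $y=(1,-\sin t,1-\cos t)$ as $t\downarrow0$.

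## 5. The Forward-Backward Algorithm

The same question can be asked of a convex function in place of a constraint set, and then no assumption on $Az$ is needed. For a proper lower semicontinuous convex function $f$, define
$$\kappa(f)=\inf_{p,Y,r}\ \sup_{u\in Y,\ \|u\|\le r}\frac{f(p+u)+f(p-u)-2f(p)}{2r^2}\in[0,\infty],$$
where $p\in\operatorname{dom}f$, $r>0$, and $Y$ ranges over the two-dimensional subspaces.

**Theorem 13.** *Let $f$ be a proper lower semicontinuous convex function on a smooth 2-uniformly convex Banach space $E$, and let $L>0$.*

(a) *Suppose that $\kappa(f)>0$, $0<\lambda_n\le\Lambda(L,\kappa(f))$, and $\sum\lambda_n=\infty$. Let $A:\operatorname{dom}f\to E^*$ be monotone and $L$-Lipschitz, and suppose that $A+\partial f$ has a zero. Then, for every $x_1\in\operatorname{dom}f$, the sequence (10) converges strongly to a zero of $A+\partial f$.*

(b) *Let $E$ be a Hilbert space. Suppose that $512\kappa(f)/L^2<\lambda\le1/(5L)$, or that $\kappa(f)=0$ and $\lambda>0$. Then there are a monotone $L$-Lipschitz operator $A:E\to E$ and a point $x_1\in\operatorname{dom}f$ such that $A+\partial f$ has a zero, but no weak cluster point of (10) with $\lambda_n\equiv\lambda$ is a zero.*

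*In particular, in a Hilbert space, some constant step size works for all monotone $L$-Lipschitz operators $A$ with $(A+\partial f)^{-1}0\neq\emptyset$ if and only if $\kappa(f)>0$.*

*Proof.* (a) Let $z$ be a zero of $A+\partial f$. The function $h$ in (iii) is nonnegative and has the same second differences as $f$. So its supremum on a disc of radius $r$ is at least $\kappa(f)r^2$. Apply Theorem 5 with $\kappa=\min\{\kappa(f),L\}$.

(b) Put $\mu=\min\{\lambda L/2,1/10\}$ and $\beta=\mu^2/(128\lambda)$. In both cases $\kappa(f)<\beta$. Choose $\beta'<\beta$ and a disc, with center $p$ and radius $r$, on which the second differences of $f$ about $p$ are at most $2\beta'r^2$. Since $f$ is the supremum of its continuous affine minorants, there is $v$ for which the function $h$ of Theorem 6 is defined and satisfies $h(p)\le(\beta-\beta')r^2$. On the disc,
$$h(p+u)\le h(p+u)+h(p-u)\le2\beta'r^2+2h(p)\le\frac{\mu^2r^2}{64\lambda}.$$
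Theorem 6 now applies, and $2\mu/\lambda\le L$. □

**Remark 14.** In a Hilbert space with $\kappa(f)<L/2560$, Theorem 13 shows that the order $\kappa(f)/L^2$ of the step size bound is optimal.

For a convex $f\in C^2(\mathbb R^d)$ with $d\ge2$, let $\nu$ be the infimum over $\mathbb R^d$ of the second smallest eigenvalue of $\nabla^2f$. Then $\nu/4\le\kappa(f)\le\nu/2$. The upper bound follows by letting $r\to0$. For the lower bound, the Laplacian of $f$ on any plane is at least $\nu$, so the mean of $f$ over a circle of radius $r$ exceeds its value at the center by at least $\nu r^2/4$. Thus the *second* smallest eigenvalue of the Hessian decides whether inverse strong monotonicity can be dropped.

**Remark 15.** Unlike the theorems of [3], these results do not extend to families of operators with a common solution. On $\mathbb R^2$, let $f(s_1,s_2)=s_2^2/2$, so that $\kappa(f)=1/2$. Use the operators $\pm(-s_2,s_1)$ alternately in (10), with a constant step size $\lambda$. Two successive steps are given by the square of the matrix
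$$\begin{pmatrix}1&\lambda\\ \lambda/(1+\lambda)&-1/(1+\lambda)\end{pmatrix}.$$
Its characteristic polynomial takes the value $-\lambda^2/(1+\lambda)$ at $1$, so it has an eigenvalue greater than $1$. Hence there are unbounded orbits for every $\lambda>0$, although $0$ solves both problems.
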